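# On Hessian Cones That Admit a Differentiable Nonlinear Complementarity Function

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonlinear complementarity function of two real variables cannot be both convex and differentiable. We determine how far convexity can be weakened in this statement, among all conditions that confine the Hessian to a closed convex cone containing the positive semidefinite matrices. A differentiable complementarity function with Hessian in such a cone exists if and only if the cone satisfies one of three explicit conditions. If a Lipschitz gradient and quadratic growth near the origin are also required, one exists if and only if the Evtushenko–Purtov function or an implicit Lagrangian has its Hessian in the cone. For the cones that bound the ratio of negative to positive curvature by a constant in $]0,1]$, we find all possible degrees of homogeneity.

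**Keywords** Nonlinear complementarity function · Generalized convexity · Hessian cone · Homogeneous function

**Mathematics Subject Classification** 90C33 · 26B25

## 1 Introduction

Nonlinear complementarity functions (NCP functions) convert complementarity problems into systems of equations. They go back to Mangasarian [1], and general constructions can be found in [2,3]. Miri and Effati [4] proved that no NCP function is pseudoconvex, and deduced that none is both convex and differentiable. Huang, Chen and Martínez-Legaz [5] extended the latter result to complementarity functions over general cones. Li, Chang and Chen [6] examined the convexity of particular NCP functions along lines. To our knowledge, it has not been determined how much convexity a differentiable NCP function can retain.

We answer this question for every class of functions defined by constant-coefficient inequalities
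$$A_{11}\varphi_{aa}+2A_{12}\varphi_{ab}+A_{22}\varphi_{bb}\geqslant 0$$
that hold for all convex functions. These classes are among those studied by Harvey and Lawson [7]. They include the convex, separately convex, directionally convex and subharmonic functions, but not the pseudoconvex or quasiconvex ones. Our main result, Theorem 3.1, characterizes the classes that contain a differentiable NCP function. We then show that two classical NCP functions are extremal among those with Lipschitz gradient and quadratic growth.

We also obtain a sharp quantitative form of the obstruction in [4]. Suppose that negative curvature may be at most $\kappa$ times the positive curvature at each point, where $0<\kappa\leqslant1$. Then the gradient of an NCP function with a local square-root error bound can be Hölder continuous with an explicit exponent $\beta(\kappa)$, and with no larger one. As $\kappa\to0$, we have $\beta(\kappa)\sim3\kappa$. This part uses the known homogeneous solutions of Pucci's equation in sectors [8–10].

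Section 2 contains definitions, and Sect. 3 proves the characterization. Section 4 treats quadratic growth, and Sect. 5 treats bounded curvature ratio. Conclusions follow in Sect. 6.

## 2 Preliminaries

We write $z=(a,b)$, $|z|$ for the Euclidean norm, and $x^+=\max\{x,0\}$. Let $Q=\mathbb R^2_+$, with interior $Q^\circ$ and boundary $L$. Let $\mathbb S$ be the space of symmetric $2\times2$ matrices and $\mathbb S_+$ its positive semidefinite cone. The Hessian of $ab$ is denoted by
$$E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Definition 2.1** An NCP function is a function $\varphi:\mathbb R^2\to\mathbb R$ whose zero set is $L$. It is homogeneous of degree $\alpha$ iff $\varphi(tz)=t^\alpha\varphi(z)$ for all $z$ and all $t>0$.

We shall use three known NCP functions:

$\varphi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$ (Fischer [11]),

$\varphi_{EP}(a,b)=-ab+\frac12[(-a-b)^+]^2$ (Evtushenko and Purtov [12]),

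$\varphi_{MS}(a,b)=ab+\frac1{2\lambda}\{[(a-\lambda b)^+]^2+[(b-\lambda a)^+]^2-a^2-b^2\}$, $\lambda>1$ (the implicit Lagrangian of Mangasarian and Solodov [13]).

**Definition 2.2** A *Hessian cone* is a closed convex cone $\mathcal H$ with $\mathbb S_+\subseteq\mathcal H\subseteq\mathbb S$. Its dual is
$$\mathcal H^*=\{A\in\mathbb S:\operatorname{tr}(AX)\geqslant0\text{ for all }X\in\mathcal H\}\subseteq\mathbb S_+.$$
A continuous $f:\mathbb R^2\to\mathbb R$ is *$\mathcal H$-convex* iff $\operatorname{tr}(A\nabla^2f)\geqslant0$ in the sense of distributions for every $A\in\mathcal H^*$.

**Remark 2.1** For $f\in C^2$, this means that $\nabla^2f\in\mathcal H$ everywhere. The choice $\mathcal H=\mathbb S_+$ gives ordinary convexity. The $\mathcal H$-convex functions include all convex functions. They are preserved by nonnegative combinations, translations, dilations, locally uniform limits and mollification.

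Suppose that $f\in C^1$ is $C^2$ off finitely many lines, with a locally integrable Hessian taking values in $\mathcal H$. Then $f$ is $\mathcal H$-convex. Indeed, $\nabla f$ is locally absolutely continuous on almost every horizontal and vertical line, so the pointwise and distributional Hessians agree.

**Definition 2.3** A vector $v\ne0$ is a *convexity direction* of $\mathcal H$ iff $vv^T\in\mathcal H^*$.

**Remark 2.2** Let $f$ be $\mathcal H$-convex and $0\ne A\in\mathcal H^*$. If $A=vv^T$, mollification shows that $f$ is convex on every line parallel to $v$. Otherwise $A$ is positive definite, and $y\mapsto f(A^{1/2}y)$ is subharmonic.

We use two classical facts about continuous subharmonic functions. By the *strong maximum principle*, such a function is constant if it attains its maximum on a connected open set. By *Hopf's lemma*, if it is negative in an open disc and vanishes at a boundary point where it is differentiable, then its inward derivative there is negative.

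**Remark 2.3** We have $X\in\operatorname{int}\mathcal H$ iff $\operatorname{tr}(AX)>0$ for all nonzero $A\in\mathcal H^*$. In particular, $nn^T\in\operatorname{int}\mathcal H$ whenever $n\ne0$ is perpendicular to no convexity direction.

## 3 Existence of Differentiable $\mathcal H$-Convex NCP Functions

Fix a Hessian cone $\mathcal H$. The first three lemmas provide the obstructions, and the next two provide the examples. We begin with a standard comparison principle.

**Lemma 3.1** *Let $f$ be $\mathcal H$-convex, let $U$ be bounded and open, and let $w\in C^2(U)\cap C(\overline U)$ satisfy $\nabla^2w\notin\operatorname{int}\mathcal H$ throughout $U$. If $f\leqslant w$ on $\partial U$, then $f\leqslant w$ in $U$.*

*Proof* Let $f_\varepsilon$ be a mollification of $f$, and let $\delta>0$. At an interior maximum of $f_\varepsilon-w+\delta|z|^2$ we would have $\nabla^2w\succeq\nabla^2f_\varepsilon+2\delta I$, hence $\nabla^2w\in\operatorname{int}\mathcal H$. So the maximum is attained on $\partial U$. Let $\varepsilon,\delta\to0$. □

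**Lemma 3.2** *Let $\varphi$ be a differentiable $\mathcal H$-convex NCP function.*

1. *$\nabla\varphi(0)=0$, and $\varphi$ has constant sign on each of $Q^\circ$ and $\mathbb R^2\setminus Q$.*
2. *If some convexity direction has $v_1v_2<0$, then $\varphi<0$ on $Q^\circ$.*
3. *$\varphi(\pm v)\geqslant0$ for every convexity direction $v$.*
4. *If $\mathcal H\ne\mathbb S$, then $\varphi>0$ outside $Q$.*

*Proof* Part 1 is known [2,4]: $\varphi$ vanishes on both positive half-axes, and the two sets are connected. Parts 2 and 3 follow the argument of [4, Theorem 3.1]. If $v_1v_2<0$, each point of $Q^\circ$ lies on a segment parallel to $v$ with ends in $L$, which gives part 2. The convex function $t\mapsto\varphi(tv)$ has zero value and derivative at $0$, which gives part 3.

For part 4, suppose that $\varphi<0$ outside $Q$, and take $0\ne A\in\mathcal H^*$. If $A=vv^T$, one of $\pm v$ lies outside $Q$, contrary to part 3. Otherwise $\varphi(A^{1/2}y)$ is subharmonic, and it is negative on an open half-plane whose boundary contains $0$. Hopf's lemma then contradicts part 1. □

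**Lemma 3.3** *Suppose that $-E\notin\mathcal H$, and let $\varphi$ be an $\mathcal H$-convex NCP function that is negative on $Q^\circ$. Then there are $c,\delta>0$ such that $\varphi(t,t)\leqslant-ct^{2-\delta}$ for $0<t\leqslant\frac12$.*

*Proof* The function $w_\delta(z)=|z|^{-\delta}(\delta|z|^2-ab)$, with $w_\delta(0)=0$, is homogeneous of degree $2-\delta$. As $\delta\to0$, its Hessian tends to $-E$ uniformly on the unit circle. Since $\mathcal H$ is a closed cone, we can fix $\delta\in\,]0,\frac12[$ so that $\nabla^2w_\delta(z)\notin\mathcal H$ for all $z\ne0$.

Let $U=\{z\in Q^\circ:|z|<1\}$. We have $w_\delta\geqslant0$ on $L$, and the set $\{z\in Q:|z|=1,\ w_\delta(z)\leqslant0\}$ is a compact subset of $Q^\circ$. Hence $\varphi\leqslant\eta w_\delta$ on $\partial U$ for a small $\eta>0$. By Lemma 3.1,
$$\varphi(t,t)\leqslant\eta w_\delta(t,t)=-\eta\,2^{-\delta/2}(1-2\delta)t^{2-\delta}.\qquad\square$$

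The next proof uses a patching device familiar from the construction of plurisubharmonic exhaustion functions.

**Lemma 3.4** *If every convexity direction satisfies $v_1v_2\geqslant0$, then there is a nonnegative $\mathcal H$-convex NCP function of class $C^\infty$.*

*Proof* **Step 1.** Let $\ell_1,\ell_2,\ell_3$ be affine functions with gradients $n_i\in Q^\circ$. For an integer $N\geqslant3$, put $P=(\ell_1^+\ell_2^+\ell_3^+)^N$. Then $P\in C^2$, and $\nabla^2P=0$ wherever $P=0$.

Where $P>0$, put $m_i=n_i/\ell_i$, $m=\sum m_i$ and $\nu=m/|m|$. Since $m_i^Tm_j\geqslant0$, we have $\sum|m_i|^2\leqslant|m|^2$. Therefore
$$\nabla^2P=NP\Big(Nmm^T-\sum_im_im_i^T\Big)\succeq N^2P|m|^2\Big(\nu\nu^T-\frac1NI\Big).$$
The vector $\nu$ belongs to the set of unit vectors in the cone generated by the $n_i$, which is a compact subset of $Q^\circ$. No vector of $Q^\circ$ is perpendicular to a convexity direction. By Remark 2.3, we can fix $N$ so that $\nabla^2P\in\operatorname{int}\mathcal H$ wherever $P>0$.

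**Step 2.** Write $s=a+b$. For $k=1,2,\dots$, let $P_k$ be the function given by Step 1 for
$$s-k,\qquad a-4^{-k}(k+4-s),\qquad b-4^{-k}(k+4-s).$$
Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,2]$ and to $0$ on $[3,\infty[$. The function $G_k=\chi(s-k)P_k$ is supported in the compact set
$$T_k=\{z:k\leqslant s\leqslant k+3,\ a\geqslant4^{-k},\ b\geqslant4^{-k}\}.$$
Its Hessian can leave $\mathcal H$ only at points of $T_k$ with $k+2<s<k+3$.

On $D_k=T_k\cap\{s\geqslant k+2\}$, all three affine functions defining $P_{k+1}$ are positive, because $4^{-k-1}(k+5-s)\leqslant3\cdot4^{-k-1}<4^{-k}$. Also $s-(k+1)\leqslant2$ there. Hence
$$\nabla^2G_{k+1}=\nabla^2P_{k+1}\in\operatorname{int}\mathcal H\quad\text{on }D_k.$$
Set $M_1=1$. By compactness, we can choose $M_{k+1}>0$ successively so that
$$M_k\nabla^2G_k+M_{k+1}\nabla^2G_{k+1}\in\mathcal H\quad\text{on }D_k.\tag{1}$$
The sum $G=\sum M_kG_k$ is locally finite. At each point at most one term has its Hessian outside $\mathcal H$, and (1) compensates for that term. Thus $G$ is $\mathcal H$-convex, nonnegative, zero outside $Q^\circ$, and not identically zero. After convolution with a mollifier supported in $Q$, it has the same properties and is $C^\infty$.

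**Step 3.** Fix $z_0$ with $G(z_0)>0$. Given $z\in Q^\circ$, the point $y=z-z_0/t$ lies in $Q$ for large $t$. The function $G(t(\cdot-y))$ is then positive at $z$ and zero outside $Q^\circ$. Choose countably many such functions $F_j$ whose positivity sets cover $Q^\circ$.

Choose $\varepsilon_j>0$ so that the $C^j$ norm of $\varepsilon_jF_j$ on $\{|z|\leqslant j\}$ is at most $2^{-j}$. Let $g$ be a smooth convex function that is zero on $]-\infty,0]$ and positive elsewhere. Then
$$\varphi=g(-a)+g(-b)+\sum_j\varepsilon_jF_j$$
has the required properties. □

**Lemma 3.5** *If every convexity direction satisfies $v_1v_2<0$, then $|z|^\gamma\varphi_{FB}(z)$ is a continuously differentiable $\mathcal H$-convex NCP function for all small $\gamma>0$.*

*Proof* In polar coordinates the function is $r^{1+\gamma}f(\theta)$, with $f=1-\cos\theta-\sin\theta$. It is a $C^1$ NCP function. Since $f''+f=1$, its Hessian in the frame $(e_r,e_\theta)$ is $r^{\gamma-1}$ times
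$$\begin{pmatrix}\gamma(1+\gamma)f&\gamma f'\\ \gamma f'&1+\gamma f\end{pmatrix}.\tag{2}$$
The unit convexity directions form a compact set on which $f>0$. So there is $\delta>0$ such that $e_r$ is not a convexity direction when $f(\theta)\leqslant\delta$.

On this compact set of angles, the form (2) tends uniformly to $e_\theta e_\theta^T\in\operatorname{int}\mathcal H$ as $\gamma\to0$. Hence it lies in $\mathcal H$ for small $\gamma$. At the other angles, (2) has positive diagonal and determinant at least $\gamma\delta-2\gamma^2$, so it is positive semidefinite for $\gamma\leqslant\delta/2$. Remark 2.1 completes the proof. □

**Theorem 3.1** *A differentiable $\mathcal H$-convex NCP function exists if and only if at least one of the following holds:*

(i) *every convexity direction of $\mathcal H$ satisfies $v_1v_2\geqslant0$;*

(ii) *every convexity direction of $\mathcal H$ satisfies $v_1v_2<0$;*

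(iii) *$-E\in\mathcal H$.*

*The function can then be chosen in $C^1$. It can be chosen with a locally Lipschitz gradient if and only if (i) or (iii) holds.*

*Proof* Lemmas 3.4 and 3.5 cover (i) and (ii). Under (iii), $\varphi_{EP}$ is the sum of the $\mathcal H$-convex function $-ab$ and a convex function, and its gradient is Lipschitz.

Conversely, let $\varphi$ be a differentiable $\mathcal H$-convex NCP function, and suppose that (i) and (iii) fail. There is a convexity direction $(-m,1)$ with $m>0$, so $\varphi<0$ on $Q^\circ$. Lemma 3.3 gives
$$\varphi(t,t)/t^2\to-\infty\quad\text{as }t\downarrow0.\tag{3}$$
Since $\nabla\varphi(0)=0$, the gradient is not locally Lipschitz.

Suppose that (ii) also fails. Then some convexity direction lies in $Q$. By part 3 of Lemma 3.2, it does not lie in $Q^\circ$. Interchanging $a$ and $b$ if necessary, we may assume that it is $(1,0)$.

For each $b\ne0$, the function $a\mapsto\varphi(a,b)/|b|$ is now convex. On $[0,\infty[$, it tends pointwise to $\varphi_b(a,0)$ as $b\downarrow0$, and to $-\varphi_b(a,0)$ as $b\uparrow0$. Thus $\varphi_b(\cdot,0)$ is both convex and concave there, and it vanishes at $0$. It follows that $\nabla\varphi(a,0)=(0,da)$ for all $a\geqslant0$, with a constant $d$. Convexity along $(-m,1)$ now yields
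$$\varphi(t,t)\geqslant t\,\big\langle\nabla\varphi((1+m)t,0),(-m,1)\big\rangle=d(1+m)t^2.$$
This contradicts (3). □

**Corollary 3.1** *Let $D$ be a set of nonzero vectors. Some differentiable NCP function is convex on every line with direction in $D$ if and only if $v_1v_2$ does not take both positive and negative values on $D$.*

*Proof* Take $\mathcal H=\{X:v^TXv\geqslant0\text{ for all }v\in D\}$. If $v_1v_2\leqslant0$ on $D$, then (iii) holds. If $v_1v_2\geqslant0$ on $D$, then $E\in\mathcal H$, which implies (i). If both signs occur, all three conditions fail. □

**Example 3.1** Fix $0<\delta<2$. No differentiable NCP function is convex in $a$, is convex along $(1,-1)$, and satisfies $\varphi_{aa}+\varphi_{bb}+\delta\varphi_{ab}\geqslant0$. Any two of these properties can be achieved. Indeed, dropping the first, second or third gives a cone satisfying only (ii), only (i), or only (iii), respectively. So none of the conditions in Theorem 3.1 is redundant.

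## 4 NCP Functions with Quadratic Growth

Many differentiable NCP functions in use, including $\varphi_{EP}$, $\varphi_{MS}$ and $\varphi_{FB}^2$, vanish to exactly second order at the origin. Among such functions, the first two are the only ones that need to be tested.

**Definition 4.1** A differentiable NCP function is *of second order* iff its gradient is Lipschitz near $0$ and $\limsup_{t\downarrow0}|\varphi(t,t)|/t^2>0$.

The last requirement follows from the square-root error bound
$$\operatorname{dist}(z,L)\leqslant\mathrm{const}\cdot|\varphi(z)|^{1/2}\quad\text{for all }z\text{ near }0.\tag{4}$$

**Theorem 4.1** *Let $\varphi$ be an $\mathcal H$-convex NCP function of second order. If $\varphi<0$ on $Q^\circ$, then $-E\in\mathcal H$. If $\varphi>0$ on $Q^\circ$, then $E\in\operatorname{int}\mathcal H$.*

*Proof* Since $\varphi(z)=O(|z|^2)$, the first assertion follows from Lemma 3.3.

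For the second, suppose that $E\notin\operatorname{int}\mathcal H$. Then some nonzero $A\in\mathcal H^*$ has $A_{12}\leqslant0$. By Lemma 3.2, $\varphi\geqslant0$ everywhere, so $\nabla\varphi=0$ on $L$. Hence there are $M,r>0$ with
$$\varphi(a,b)\leqslant M\min\{a,b\}^2\qquad(z\in Q,\ |z|\leqslant r).\tag{5}$$

Suppose first that $A=vv^T$. Part 2 of Lemma 3.2 excludes $v_1v_2<0$, so by symmetry we may take $v=(1,0)$. Convexity in $a$ gives, for small $t>0$,
$$\varphi(t,t)\leqslant\frac{2t}r\varphi\Big(\frac r2,t\Big)\leqslant\frac{2M}rt^3.$$
This contradicts Definition 4.1.

So $A$ is positive definite. Let $c$ be the upper limit of $\varphi(z)/(ab)$ as $z\to0$ in $Q^\circ$, and let $z_j\to0$ realize it. Then $0<c\leqslant M$. The functions $\varphi(|z_j|z)/|z_j|^2$ vanish at $0$, and on each bounded set they are uniformly Lipschitz for large $j$. Along a subsequence they converge locally uniformly to an $\mathcal H$-convex function $\psi$, and $z_j/|z_j|\to z^*$.

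By (5) and $c>0$, we have $z^*\in Q^\circ$. Moreover, $\psi\leqslant cab$ on $Q^\circ$, with equality at $z^*$, and
$$\operatorname{tr}\big(A\nabla^2(\psi-cab)\big)\geqslant-2cA_{12}\geqslant0.$$
The strong maximum principle gives $\psi=cab$ on $Q^\circ$. But (5) gives $\psi\leqslant M\min\{a,b\}^2$ on $Q$, a contradiction. □

**Corollary 4.1** *An $\mathcal H$-convex NCP function of second order exists if and only if $\varphi_{EP}$ is $\mathcal H$-convex or $\varphi_{MS}$ is $\mathcal H$-convex for all large $\lambda$.*

*Proof* Both functions are of second order, which proves sufficiency. For necessity, apply Theorem 4.1. If $-E\in\mathcal H$, then $\varphi_{EP}$ is $\mathcal H$-convex. If $E\in\operatorname{int}\mathcal H$, then $E-I/\lambda\in\mathcal H$ for large $\lambda$, and $\varphi_{MS}$ is a quadratic with this Hessian plus a convex function. □

**Example 4.1** It is noted in [4, Example 3.1] that $\varphi_{MS}$ and $\varphi_{FB}^2$ are not convex. By Theorem 4.1, no nonnegative NCP function of second order is even subharmonic, or convex in one of its variables. The sign-changing function $\varphi_{EP}$ has all of these properties.

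## 5 Homogeneous NCP Functions with Bounded Curvature Ratio

We now turn to a scale of cones joining convexity to subharmonicity.

**Definition 5.1** Let $0\leqslant\kappa\leqslant1$, and let $\mu_1(X)\leqslant\mu_2(X)$ be the eigenvalues of $X$. A function is *$\kappa$-convex* iff it is $\mathcal H_\kappa$-convex, where
$$\mathcal H_\kappa=\{X:\mu_1(X)+\kappa\mu_2(X)\geqslant0\}.$$

This is a Hessian cone, since $\mu_1+\kappa\mu_2$ is the minimum of $u^TXu+\kappa v^TXv$ over orthonormal pairs $u,v$. Every $\kappa$-convex function is subharmonic.

From now on $0<\kappa\leqslant1$. For $\gamma,k>0$, put
$$\Theta(\gamma,k)=\arctan\sqrt k+\omega t_0,$$
where
$$\omega=\frac{(1-\gamma)\sqrt k}{\sqrt{(\gamma+k)(1+\gamma k)}},\qquad t_0=\arctan\sqrt{\frac{1+\gamma k}{\gamma+k}}.\tag{6}$$
On $]0,1]$, the function $\Theta(\cdot,\kappa)$ decreases strictly from $\pi/2$ to $\arctan\sqrt\kappa$, because $\omega\geqslant0$ decreases strictly and $t_0$ does not increase. So there is a unique $\beta=\beta(\kappa)\in\,]0,1]$ with
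$$\Theta(\beta,\kappa)=\pi/4,$$
and $\beta<1$ when $\kappa<1$. Define the conjugate exponents
$$p=1+\beta,\qquad q=1+1/\beta.$$
Inverting both $\gamma$ and $k$ changes the sign of $\omega$ and preserves $t_0$. Hence also $\Theta(1/\beta,1/\kappa)=\pi/4$.

The following lemma describes homogeneous solutions of Pucci's equation and is not new; see Miller [8], Oddson [9] and Leoni [10]. We include a short verification.

**Lemma 5.1** *Let $\Theta(\gamma,k)=\pi/4$. There are an open cone $\Omega\supset Q\setminus\{0\}$ and a function $W\in C^\infty(\Omega)$, homogeneous of degree $1+\gamma$, with $W<0$ on $Q^\circ$, $W>0$ on $\Omega\setminus Q$ and $\nabla W\ne0$. At each point, the eigenvalues of $\nabla^2W$ are a positive multiple of $(-k,1)$.*

*Proof* Put $\sigma=\sqrt{k(\gamma+k)/(1+\gamma k)}$ and $J=\operatorname{diag}(-k,1)$. Let $R_t$ be the rotation through $\pi/4+\omega t$, and set
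$$\zeta(t)=R_t\begin{pmatrix}\cos t\\ \sigma\sin t\end{pmatrix},\qquad B_t=R_tJR_t^T.$$
Using $\omega=\sigma(1-\gamma)/(\gamma+k)$, differentiation gives
$$\zeta'=(1+k)R_t\begin{pmatrix}-\sin t/(1+\gamma k)\\ \sigma\cos t/(\gamma+k)\end{pmatrix},\qquad(B_t\zeta)'=\gamma B_t\zeta'.\tag{7}$$
Thus $\det(\zeta,\zeta')>0$. The polar angle of $\zeta(t)$ is $\pi/4+\omega t+\arctan(\sigma\tan t)$. Since $\sigma\tan t_0=\sqrt k$, this angle equals $0$ at $-t_0$ and $\pi/2$ at $t_0$. For $t_1$ slightly larger than $t_0$, the map $(\rho,t)\mapsto\rho\zeta(t)$ is therefore a diffeomorphism from $]0,\infty[\,\times\,]-t_1,t_1[$ onto an open cone $\Omega\supset Q\setminus\{0\}$.

Define $G(\rho\zeta(t))=\rho^\gamma B_t\zeta(t)$. By (7), its Jacobian is the symmetric matrix $\gamma\rho^{\gamma-1}B_t$. Hence $G$ is the gradient of
$$W=\frac{z^TG(z)}{1+\gamma}=\frac{\rho^{1+\gamma}}{1+\gamma}\big(\sigma^2\sin^2t-k\cos^2t\big),$$
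which has all the stated properties. □

Let $W_0$ be this function for $(\beta,\kappa)$, and let $V$ be the negative of this function for $(1/\beta,1/\kappa)$. Both are extended by $0$ at the origin. They have degrees $p$ and $q$, and $W_0<0<V$ on $Q^\circ$. Both Hessians satisfy $\mu_1+\kappa\mu_2=0$. We use them as barriers in the usual Phragmén–Lindelöf manner (cf. [14]).

**Theorem 5.1** *Let $\varphi$ be a differentiable $\kappa$-convex NCP function. For some $c>0$, one of the following holds:*

1. *$\varphi<0$ on $Q^\circ$, and $\varphi(t,t)\leqslant-ct^p$ for $0<t\leqslant\frac12$;*
2. *$\varphi\geqslant0$ on $\mathbb R^2$, and $\varphi(t,t)\leqslant ct^q$ for $0<t\leqslant\frac12$.*

*Proof* Let $\Gamma=\{z\in Q:|z|=1\}$. The functions $W_0$ and $V$ have simple zeros at the ends of $\Gamma$.

If $\varphi<0$ on $Q^\circ$, Hopf's lemma gives $\varphi_b(1,0)<0$ and $\varphi_a(0,1)<0$. So $\varphi/W_0$ extends to a positive continuous function on $\Gamma$, and $\varphi\leqslant\eta W_0$ there for some $\eta>0$.

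Otherwise $\varphi\geqslant0$ by Lemma 3.2, and $\nabla\varphi=0$ on $L$. Then $\varphi/V$ tends to $0$ at the ends of $\Gamma$, so $\varphi\leqslant\eta V$ on $\Gamma$ for some $\eta>0$.

In both cases, Lemma 3.1 extends the inequality to $\{z\in Q:|z|\leqslant1\}$. □

**Theorem 5.2** *A differentiable $\kappa$-convex NCP function homogeneous of degree $\alpha$ exists if and only if*
$$1<\alpha\leqslant p\qquad\text{or}\qquad\alpha>q.$$
*For $1<\alpha\leqslant p$, it can be chosen so that, on $\mathbb R^2\setminus\{0\}$, it is $C^\infty$ and has nonzero gradient.*

*Proof* **Necessity.** By [4, Lemma 4.2], a homogeneous NCP function differentiable at $0$ has $\alpha>1$. The two cases of Theorem 5.1 give $\alpha\leqslant p$ and $\alpha\geqslant q$. It remains to exclude $\alpha=q$ in the second case.

In that situation $\varphi/V$ is homogeneous of degree zero and tends to $0$ at the ends of $\Gamma$. It is therefore nonconstant and attains its maximum $c>0$ in $Q^\circ$. Since $Q^\circ$ is connected, there is an open disc with closure in $Q^\circ$ such that $\varphi<cV$ inside it, with equality at a boundary point $z_1$. Let $z_0$ be its centre and $r$ its radius. Put
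$$N=1/\kappa,\qquad g(z)=r^{-N}-|z-z_0|^{-N}.$$
The eigenvalues of $\nabla^2g$ are a positive multiple of $(-N-1,1)$. Since $1-\kappa(N+1)<0$, we have $u^T\nabla^2g\,u+\kappa v^T\nabla^2g\,v<0$ for every orthonormal pair $u,v$. Taking the eigenvectors of $\nabla^2V$ as this pair shows that $\nabla^2(cV+\delta g)\notin\mathcal H_\kappa$ for $\delta>0$.

For small $\delta$, we have $\varphi\leqslant cV+\delta g$ on the boundary of the annulus $r/2<|z-z_0|<r$, and hence inside it by Lemma 3.1. Thus $\varphi-cV$ has a negative inward derivative at $z_1$. This is impossible, because $z_1$ is an interior maximum point of $\varphi-cV$ in $Q^\circ$.

**Sufficiency for $1<\alpha\leqslant p$.** Put $\gamma=\alpha-1$. Then $\Theta(\gamma,\kappa)\geqslant\pi/4$, while $\Theta(\gamma,k)\to0$ as $k\downarrow0$. Choose $k\in\,]0,\kappa]$ with $\Theta(\gamma,k)=\pi/4$, and take $W$ and $\Omega$ from Lemma 5.1. Then $\nabla^2W\in\mathcal H_\kappa$.

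Let $m$ be a smooth function on the circle that is positive on $]0,\pi/2[$ and zero elsewhere. Define
$$h(a,b)=\int_0^{\pi/2}\big[(-a\cos\tau-b\sin\tau)^+\big]^\alpha m(\tau)\,d\tau.$$
This function is convex, homogeneous of degree $\alpha$, zero on $Q$ and positive outside $Q$. It is smooth off the origin, because its angular part is a convolution with $m$. Its Hessian is positive definite outside $Q$. Indeed, a compact interval on which the integrand is positive contributes a positive definite Hessian, and the rest of the integral is convex.

Take a smooth cutoff $\chi\geqslant0$ on $\mathbb R^2\setminus\{0\}$ that is homogeneous of degree zero, supported in $\Omega$, and equal to $1$ near $Q\setminus\{0\}$. Put
$$\varphi=\chi W+Mh,\qquad\varphi(0)=0.$$
On the unit circle, $\nabla^2(\chi W)\in\mathcal H_\kappa$ outside a compact set disjoint from $Q$. For large $M$, $\nabla^2\varphi$ is positive definite on that set. By homogeneity and Remark 2.1, $\varphi$ is $C^1$ and $\kappa$-convex.

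The function $\varphi$ equals $W$ on $Q$ and is positive elsewhere, so it is an NCP function. Its gradient equals $\nabla W\ne0$ on $L\setminus\{0\}$, and is nonzero off $L$ by Euler's identity.

**Sufficiency for $\alpha>q$.** Put $s=\alpha/q>1$. Let $\varphi=V^s$ on $Q$, and let $\varphi=[(-a)^+]^\alpha+[(-b)^+]^\alpha$ elsewhere. This is a homogeneous $C^1$ NCP function with positive semidefinite Hessian outside $Q$. In $Q^\circ$,
$$\nabla^2\varphi=sV^{s-1}\nabla^2V+s(s-1)V^{s-2}\nabla V\nabla V^T\in\mathcal H_\kappa.$$
The Hessian is locally integrable, since $s>1$, $\alpha>2$ and $V$ has simple zeros on $\Gamma$. Remark 2.1 applies. □

**Corollary 5.1** *Let $0<\gamma\leqslant1$. There is a differentiable $\kappa$-convex NCP function that satisfies (4) and has a locally $\gamma$-Hölder gradient if and only if $\gamma\leqslant\beta(\kappa)$. Moreover, $\beta(\kappa)/\kappa\to3$ as $\kappa\downarrow0$.*

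*Proof* For necessity we may assume $\kappa<1$, so that $q>2$. Then (4) excludes the second case of Theorem 5.1. Since $\varphi(t,t)=O(t^{1+\gamma})$, the first case gives $\gamma\leqslant\beta$.

For sufficiency, take the function constructed in Theorem 5.2 for $\alpha=1+\gamma$. Its gradient is homogeneous of degree $\gamma$ and smooth off the origin, hence $\gamma$-Hölder. The zeros of $\varphi$ on the unit circle are simple, so homogeneity gives $|\varphi(z)|\geqslant c\operatorname{dist}(z,L)^\alpha$ for some $c>0$. As $\alpha\leqslant2$, this implies (4).

Finally, consider (6) at $(\beta(\kappa),\kappa)$ as $\kappa\downarrow0$. We have $\omega t_0\to\pi/4$, $t_0<\pi/2$ and $\omega^2\leqslant\kappa/(\beta+\kappa)$, so $\beta=O(\kappa)$. It follows that $t_0\to\pi/2$, then $\omega\to\frac12$, and therefore $\kappa/(\beta+\kappa)\to\frac14$. □

**Example 5.1** For $\kappa=0.1$, numerical evaluation gives $p\approx1.21$ and $q\approx5.8$. Thus no differentiable homogeneous NCP function of degree $2$, $3$, $4$ or $5$ is $0.1$-convex. This covers the corresponding powers of $\varphi_{FB}$, which are continuously differentiable by [4, Example 4.1]. As $\kappa\downarrow0$, the excluded interval $]p,q]$ eventually contains every degree greater than one.

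## 6 Conclusions

We characterized the Hessian cones that admit a differentiable NCP function. This gives the exact extent, among such cones, of the obstruction found by Miri and Effati. For functions of second order, the Evtushenko–Purtov function and the implicit Lagrangian together realize every attainable cone. For $\kappa$-convex functions, we determined all degrees of homogeneity, and the best Hölder exponent of the gradient under a square-root error bound. All results concern functions of two real variables. We have not treated the corresponding classification for complementarity over higher-dimensional cones.

## References

1. Mangasarian, O.L.: Equivalence of the complementarity problem to a system of nonlinear equations. SIAM J. Appl. Math. **31**, 89–92 (1976)
2. Galántai, A.: Properties and construction of NCP functions. Comput. Optim. Appl. **52**, 805–824 (2012)
3. Alcantara, J.H., Lee, C.H., Nguyen, C.T., Chang, Y.L., Chen, J.S.: On construction of new NCP functions. Oper. Res. Lett. **48**, 115–121 (2020)
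4. Miri, S.M., Effati, S.: On generalized convexity of nonlinear complementarity functions. J. Optim. Theory Appl. **164**, 723–730 (2015)
5. Huang, C.H., Chen, J.S., Martínez-Legaz, J.E.: Differentiability v.s. convexity for complementarity functions. Optim. Lett. **11**, 209–216 (2017)
6. Li, S.W., Chang, Y.L., Chen, J.S.: Plane section curves on surfaces of NCP functions. Axioms **11**(10), 557 (2022)
7. Harvey, F.R., Lawson, H.B.: Dirichlet duality and the nonlinear Dirichlet problem. Commun. Pure Appl. Math. **62**, 396–443 (2009)
8. Miller, K.: Barriers on cones for uniformly elliptic operators. Ann. Mat. Pura Appl. **76**, 93–105 (1967)
9. Oddson, J.K.: On the boundary point principle for elliptic equations in the plane. Bull. Am. Math. Soc. **74**, 666–670 (1968)
10. Leoni, F.: Homogeneous solutions of extremal Pucci's equations in planar cones. arXiv:1608.02152 (2016)
11. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
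12. Evtushenko, Yu.G., Purtov, V.A.: Sufficient conditions for a minimum for nonlinear programming problems. Sov. Math. Dokl. **30**, 313–316 (1984)
13. Mangasarian, O.L., Solodov, M.V.: Nonlinear complementarity as unconstrained and constrained minimization. Math. Program. **62**, 277–297 (1993)
14. Armstrong, S.N., Sirakov, B., Smart, C.K.: Singular solutions of fully nonlinear elliptic equations and applications. Arch. Ration. Mech. Anal. **205**, 345–394 (2012)
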